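\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate,mathpazo}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prod}{\mathit{Prod}}

\title{\bf Synergy and the cost of measuring leadership and productivity in an organisational structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Average Forest (AF) leadership measure and the productivity of an organisation are averages over the maximal spanning forests of a circuit-free digraph. This paper asks how much synergy the underlying game may have before these averages become impossible to evaluate efficiently. Suppose that the game is non-negative and superadditive, and that merging two coalitions multiplies their total worth by at most $\sigma$. We prove that $O(n^2\sigma^3/\varepsilon^2)$ sampled forests estimate productivity with relative error $\varepsilon$, on every structure with $n$ agents. With a modified sampler, the same number estimates an agent's AF measure up to $\varepsilon$ times the expected worth of that agent's team.

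We then study games $v(S)=f(|S|)$, with $f$ fixed, integer-valued and efficiently computable. Unless $\mathrm{FPT}=\#\mathrm{W}[1]$, exact computation takes polynomial time if and only if $f$ is eventually a polynomial. For convex $f$ with $\log f(s)=o(s^2)$, and under the almost-everywhere form of the Gap Exponential Time Hypothesis, either measure has a fully polynomial randomised approximation scheme if and only if $f(2s)/f(s)$ is polynomially bounded. The growth restriction cannot be dropped: for $f(s)=2^{s^2}-1$, approximation is easy again.

\smallskip
\noindent{\bf Keywords:} TU game, directed hierarchical structure, Average Forest measure, importance sampling, complexity dichotomy

\smallskip
\noindent{\bf JEL Classification Number:} C71, C63

\noindent{\bf Mathematics Subject Classification:} 91A12, 91A43, 68Q17, 68W20
\end{abstract}

\section{Introduction and Motivation}

Flores, Molina and Tejada (2025) evaluate the members of an organisation through the working teams that they may come to lead. Every agent who has superiors follows one of them, chosen at random. An agent's Average Forest (AF) measure is the expected value that the agent adds to the subordinate teams, and productivity is the expected total worth of the resulting teams. The construction descends from the hierarchical outcomes of Demange (2004) and the average tree solution of Herings, van der Laan and Talman (2008). Since there may be exponentially many configurations, Flores et al.\ propose to sample them uniformly, as Castro, G\'omez and Tejada (2009) sample permutations for the Shapley value.

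They give no bound on the size of the sample. Standard estimates yield an error that is small compared with the worth of the grand coalition. In this model, however, the grand coalition need not form, and the quantities to be measured can be far smaller than its worth. When synergies are strong, most of an agent's value may come from large teams that hardly ever form. We therefore ask: {\em how much synergy can a game have if leadership and productivity are to be measured efficiently in every organisational structure?}

Our first answer concerns all non-negative superadditive games. The cost of estimation is polynomial in the largest factor $\sigma$ that a {\em single} merger can gain, even though gains compound over successive mergers. For productivity, uniform sampling achieves this with relative error. For leadership, we force one reporting chain into each sampled forest, and the error is relative to the expected worth of the agent's team. If the game is known only through evaluations, a cost of some power of $\sigma$ is unavoidable.

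Our second answer concerns games in which a team of $s$ agents is worth $f(s)$. For convex $f$, the AF measure passes through five regimes as the returns to team size increase. Table \ref{table} gives an example of each. In particular, the limit of efficient estimation lies at the growth rate $s^{\Theta(\log s)}$, beyond the reach of uniform sampling, and the hard regime ends at $2^{\Theta(s^2)}$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
$f(s)$ & exact value & uniform sampling & some approximation scheme\\
\midrule
$s^2$ & yes & yes & yes\\
$\lfloor s^2/4\rfloor$ & no & yes & yes\\
about $s^{\log s}$ & no & no & yes\\
about $s^{(\log s)^2}$, or $2^s-1$ & no & no & no\\
$2^{s^2}-1$ & no & no & yes\\
\bottomrule
\end{tabular}
\caption{Polynomial-time evaluation of the AF measure, exactly or with relative error (Examples \ref{ex:exact} and \ref{ex:growth}). Negative entries assume $\mathrm{FPT}\ne\#\mathrm{W}[1]$ for exact values and Gap-ETH in the last column. Those for uniform sampling are unconditional.}
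\label{table}
\end{table}

The closest computational results come from the study of influence in networks. The team of an agent is the cascade started by that agent in the linear threshold model of Kempe, Kleinberg and Tardos (2003), with uniform weights. Chen, Yuan and Zhang (2010) show that its expected size can be computed in linear time on circuit-free digraphs, and is \#P-hard to compute on general weighted digraphs. Their algorithm corresponds to the additive game $f(s)=s$, and our exact algorithm extends their recursion. In cooperative game theory, Liben-Nowell, Sharp, Wexler and Woods (2012) approximate the Shapley value of non-negative convex games with relative error in polynomial time. Our results show that, under Gap-ETH, their theorem has no analogue for the AF measure, even for symmetric games.

Several of our tools are borrowed. The sampler is a mixture estimator of the kind used by Karp, Luby and Madras (1989), and its forced chain resembles the spine of Lyons, Pemantle and Peres (1995). Bounding moments of a cluster by disjoint occurrence goes back to Aizenman and Newman (1984), and Hutchcroft (2021) cuts percolation clusters into large edge-disjoint pieces to control their size. We cut teams according to their worth in an arbitrary game. The exact lower bound uses interpolation and a theorem of Curticapean and Marx (2014). To our knowledge, the variance bounds and the classifications obtained here are new.

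Section 2 collects the definitions and the results that we quote. Section 3 presents the sampler and its analysis for general games. Section 4 deals with exact computation for symmetric games, and Section 5 with their approximation. Section 6 concludes.

\section{Preliminaries}

Logarithms are to base 2.

\subsection{Transferable utility games}

A {\em game} on $N=\{1,\dots,n\}$ is a function $v\colon2^N\to\mathbb R$ with $v(\emptyset)=0$. All games in this paper are non-negative and {\em superadditive}: $v(S\cup T)\ge v(S)+v(T)$ for disjoint $S,T$. They are therefore monotone.

\begin{definition}
The {\em synergy ratio} $\sigma=\sigma(v)$ is the least $\sigma\ge1$ such that
$$
v(S\cup T)\le\sigma\,\bigl(v(S)+v(T)\bigr)\qquad\text{for all disjoint }S,T\subseteq N.
$$
It is infinite if there is no such number.
\end{definition}

Additive games have $\sigma=1$. If $v(S)=(\sum_{j\in S}w_j)^p$ with $p\ge1$ and $w_j\ge0$, then $\sigma\le2^{p-1}$, however unequal the weights are. Adding the game $|S|$ to any game makes its ratio finite.

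A {\em profile} is a non-zero function $f\colon\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ with $f(0)=0$ and $f(s+t)\ge f(s)+f(t)$, such that $f(s)$ can be computed in time polynomial in $s$. It defines the symmetric game $v_f(S)=f(|S|)$ on every set of agents. Let $s_0$ be the least $s$ with $f(s)>0$, and write $\Delta f(s)=f(s+1)-f(s)$. The profile is {\em convex} if $\Delta f$ is non-decreasing, and {\em eventually polynomial} if it agrees with a polynomial for all large $s$. For real $x\ge0$, $f(x)$ means $f(\lfloor x\rfloor)$.

\subsection{Graphs and the Average Forest measure}

An {\em organisational structure} is a digraph $\Gamma=(N,A)$ without circuits. We write $\widehat P(j)$ and $\widehat S(j)$ for the immediate predecessors and successors of $j$, $\delta(j)=|\widehat P(j)|$ for its in-degree, and $\bar S(j)$ for the set of agents reachable from $j$, including $j$. The set of sources is $So(\Gamma)$.

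A maximal spanning forest $F$ is specified by a {\em choice} $\pi(j)\in\widehat P(j)$ for each $j\notin So(\Gamma)$. Unless stated otherwise, $\Pr$ and $\E$ refer to a uniformly random forest, that is, to independent uniform choices. The {\em team} $T_i$ is the set of agents reachable from $i$ in $F$, including $i$. The marginal contribution of $i$ and the total worth of the forest are
$$
m_i=v(T_i)-\sum_{j:\,\pi(j)=i}v(T_j),\qquad Y=\sum_{i\in So(\Gamma)}v(T_i).
$$
Superadditivity gives $0\le m_i\le v(T_i)$. Flores et al.\ (2025) define $AF_i=\E\,m_i$ and $\Prod=\E\,Y$. By {\em uniform sampling} we mean their estimator, the mean of $m_i$ or $Y$ over independent uniform forests. We also put
$$
W_i=\E\,v(T_i),\qquad h_i(S)=\Pr(S\subseteq T_i),\qquad h_i(x)=h_i(\{x\}).
$$

\begin{lemma}\label{basic}
Number the agents so that every arc goes from a smaller to a larger number.
\begin{enumerate}[(i)]
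\item $AF_i=W_i-\sum_{j\in\widehat S(i)}W_j/\delta(j)$ and $\Prod=\sum_{i\in So(\Gamma)}W_i$.
\item $h_i(x)W_x\le W_i\le\Prod$ for all $i,x$.
\item $h_i(S)=1$ if $S\subseteq\{i\}$, and $h_i(S)=0$ if $S\not\subseteq\bar S(i)$. Otherwise, with $x=\max S$,
$$
h_i(S)=\frac1{\delta(x)}\sum_{y\in\widehat P(x)}h_i\bigl((S\setminus\{x\})\cup\{y\}\bigr).
$$
\item If $i\in S\subseteq\bar S(i)$, then
$$
\Pr(T_i=S)=\prod_{j\in S\setminus\{i\}}\frac{|\widehat P(j)\cap S|}{\delta(j)}\prod_{j\in\bar S(i)\setminus S}\frac{|\widehat P(j)\setminus S|}{\delta(j)}.
$$
\item If $v=v_f$, then $W_i=0$ or $W_i\ge n^{-s_0}$. If $f$ is convex, then $AF_i\ge W_i/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The team $T_x$ is determined by the choices of $\bar S(x)\setminus\{x\}$. The events $\pi(x)=i$ and $x\in T_i$ are determined by the choices of $x$ and its predecessors, so they are independent of $T_x$. This gives (i). It also gives (ii), since $x\in T_i$ implies $T_x\subseteq T_i$, and every team is contained in the team of a source.

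For (iii), condition on $\pi(x)=y$. The remaining event depends only on the choices of agents smaller than $x$. For (iv), observe that $T_i=S$ exactly when all agents of $S\setminus\{i\}$ choose in $S$ and no agent of $\bar S(i)\setminus S$ does so.

In (v), if $W_i>0$, then $\Gamma$ contains an arborescence with root $i$ and $s_0$ nodes. It lies in $F$ with probability at least $n^{-s_0}$, and then $v(T_i)\ge1$. Finally, if $f$ is convex and $|T_i|=s$, then $m_i\ge f(s)-f(s-1)\ge f(s)/s$.
\end{proof}

All these probabilities are multiples of $1/\prod_{j\notin So(\Gamma)}\delta(j)$, so they have polynomial bit length.

\subsection{Probability and complexity}\label{tools}

Let $\mathcal A,\mathcal B$ be events in a finite product probability space. An outcome $\omega$ belongs to $\mathcal A\,\square\,\mathcal B$ if there are disjoint sets of coordinates $I,J$ such that every outcome agreeing with $\omega$ on $I$ lies in $\mathcal A$, and every outcome agreeing with $\omega$ on $J$ lies in $\mathcal B$. The inequality
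\begin{equation}\label{bkr}
\Pr(\mathcal A\,\square\,\mathcal B)\le\Pr(\mathcal A)\Pr(\mathcal B)
\end{equation}
was conjectured by van den Berg and Kesten (1985) and proved by Reimer (2000), through a reduction of van den Berg and Fiebig (1987).

Counting the matchings with $k$ edges in a bipartite graph $G$ is \#P-hard (Valiant, 1979). It is also $\#\mathrm W[1]$-hard with parameter $k$ (Curticapean and Marx, 2014, Theorem 1.2). Thus, unless $\mathrm{FPT}=\#\mathrm W[1]$, it cannot be done in time $g(k)|G|^{O(1)}$ for any computable $g$.

A {\em fully polynomial randomised approximation scheme} (FPRAS) returns, with probability at least $3/4$, an estimate with relative error at most $\varepsilon\in(0,1)$, in time polynomial in $n$ and $1/\varepsilon$. In statements about a profile, $f$ is fixed and the input is $\Gamma$, together with an agent in the case of the AF measure.

Consider the following promise problem. Given $\mu$ and a 3-CNF formula with at most $\mu$ clauses, decide whether the formula is satisfiable or every assignment violates at least $\gamma\mu$ clauses. The randomised {\em Gap Exponential Time Hypothesis}, Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), asserts that for some $\beta_0,\gamma>0$ no bounded-error algorithm with running time $O(2^{\beta_0\mu})$ solves this problem for all large $\mu$. Its stronger {\em almost-everywhere} form asserts that no such algorithm solves it for infinitely many $\mu$.

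We use the hypothesis through the linear-size reductions of Papadimitriou and Yannakakis (1991) from MAX 3SAT to bounded-degree vertex cover. They give an integer $D$ and a rational $\eta\in(0,1)$, depending only on $\gamma$, with the following property. A formula can be turned in polynomial time into an integer $k\le D\mu$ and a graph $G=(V,E)$, with $|V|,|E|\le D\mu$ and degrees at most $D$, whose minimum vertex cover has size
\begin{equation}\label{gap}
\tau(G)\le k\quad\text{in the first case,}\qquad\tau(G)>k+2\eta\mu\quad\text{in the second.}
\end{equation}

\section{Estimating leadership and productivity under bounded synergy}

\subsection{Chain sampling: definition and properties}

To evaluate an agent $i$, we select one potential subordinate and draw the forest conditionally on that subordinate belonging to the team of $i$. Algorithm \ref{alg} does this and then corrects the bias.

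\begin{algorithm}[h]
\caption{One chain sample $Z_i$ for agent $i$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Gamma$, $v$, $i$, and the numbers $h_i(x)$ given by Lemma \ref{basic}(iii)
\STATE Draw $x$ uniformly from $\bar S(i)$ and set $y\leftarrow x$
\WHILE{$y\ne i$}
\STATE Draw $z\in\widehat P(y)$ with probability $h_i(z)/(\delta(y)h_i(y))$
\STATE $\pi(y)\leftarrow z$, $y\leftarrow z$
\ENDWHILE
\STATE Draw all remaining choices independently and uniformly
\STATE $\Lambda\leftarrow|\bar S(i)|^{-1}\sum_{z\in T_i}1/h_i(z)$
\RETURN $Z_i=m_i/\Lambda$
\end{algorithmic}
\end{algorithm}

A sample takes polynomial time and at most $n$ evaluations of $v$. The distribution of the forest does not depend on the game.

\begin{example}
Let $A=\{(1,2),(1,3),(2,4),(5,2)\}$ and $i=1$. Then $h_1(1)=h_1(3)=1$ and $h_1(2)=h_1(4)=1/2$. The algorithm produces the team $\{1,2,3,4\}$ with probability $3/4$, in which case $\Lambda=3/2$. It produces $\{1,3\}$ with probability $1/4$, in which case $\Lambda=1/2$.
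\end{example}

The analysis rests on the fact that a valuable team consists of two valuable parts that use different arcs.

\begin{lemma}\label{split}
Let $\sigma<\infty$, and fix a forest $F$ and an agent $i$. There are $x\in T_i$ and sub-arborescences of $F$ with node sets $H$ and $B$, rooted at $i$ and $x$ respectively, such that $H\cap B=\{x\}$ and
$$
v(T_i)^2\le8\sigma^3\,v(H)\,v(B).
$$
\end{lemma}

\begin{proof}
Put $w=v(T_i)$ and $\theta=w/(4\sigma^2)$. A {\em branch at} $x\in T_i$ is the union of $\{x\}$ with the teams of some, possibly none, of the immediate successors of $x$ in $F$. The set $T_i$ is a branch of worth at least $\theta$. Among all branches of worth at least $\theta$, let $B$ be minimal under inclusion. Let $x$ be its root and put $H=(T_i\setminus B)\cup\{x\}$. This set spans a sub-arborescence rooted at $i$.

If $B=\{x\}$, then $v(H)=w$. Otherwise $B$ contains the team $T_j$ of an immediate successor of $x$. Both $T_j$ and $B\setminus T_j$ are smaller branches, so each is worth less than $\theta$, and $v(B)<2\sigma\theta=w/(2\sigma)$. Hence
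$$
w\le\sigma\bigl(v(T_i\setminus B)+v(B)\bigr)\le\sigma v(H)+w/2 .
$$
In both cases $v(H)\ge w/(2\sigma)$. Multiply this by $v(B)\ge\theta$.
\end{proof}

\begin{proposition}\label{second}
If $\sigma<\infty$, then for every agent $i$ and all non-negative numbers $(c_x)_{x\in N}$,
$$
\E\Bigl[v(T_i)^2\min_{x\in T_i}c_x\Bigr]\le8\sigma^3\,W_i\sum_{x\in N}c_xW_x .
$$
\end{proposition}

\begin{proof}
Let $\mathcal A_{x,a}$ be the event $v(T_x)>a$ in the product space of choices. Fix $F$ and take $x,H,B$ from Lemma \ref{split}. The choices of $H\setminus\{i\}$ guarantee $T_i\supseteq H$, and those of $B\setminus\{x\}$ guarantee $T_x\supseteq B$. These two sets of agents are disjoint. Since $v$ is monotone, $F\in\mathcal A_{i,a}\,\square\,\mathcal A_{x,b}$ whenever $a<v(H)$ and $b<v(B)$. Consequently every forest satisfies
$$
v(T_i)^2\min_{x\in T_i}c_x\le8\sigma^3\sum_{x\in N}c_x\int_0^\infty\!\!\int_0^\infty\mathbf 1\{F\in\mathcal A_{i,a}\,\square\,\mathcal A_{x,b}\}\,da\,db .
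$$
Take expectations, apply \eqref{bkr}, and use $\int_0^\infty\Pr(\mathcal A_{x,b})\,db=W_x$.
\end{proof}

We can now state the main result for general games.

\begin{theorem}\label{general}
Let $v$ be a non-negative superadditive game with finite synergy ratio $\sigma$, and let $\Gamma$ be any organisational structure.
\begin{enumerate}[(i)]
\item For a uniform forest, $Y$ has mean $\Prod$ and second moment at most $8n^2\sigma^3\Prod^2$.
\item The output $Z_i$ of Algorithm \ref{alg} has mean $AF_i$ and second moment at most $8n^2\sigma^3W_i^2$.
\end{enumerate}
Hence, with probability at least $3/4$, the mean of $\lceil32n^2\sigma^3/\varepsilon^2\rceil$ independent samples has error at most $\varepsilon\,\Prod$ in case (i), and at most $\varepsilon W_i$ in case (ii).
\end{theorem}

\begin{proof}
Proposition \ref{second} with $c_x=1$, together with Lemma \ref{basic}(ii), gives $\E\,v(T_i)^2\le8n\sigma^3W_i\,\Prod$. Since $Y^2\le n\sum_{i\in So(\Gamma)}v(T_i)^2$, summing over the sources proves (i).

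For (ii), suppose that $x$ is drawn in the first step. The loop produces a given chain $x=y_0,y_1,\dots,y_r=i$ with probability
$$
\prod_{t=0}^{r-1}\frac{h_i(y_{t+1})}{\delta(y_t)h_i(y_t)}=\frac1{h_i(x)}\prod_{t=0}^{r-1}\frac1{\delta(y_t)} .
$$
A forest with $x\in T_i$ contains exactly one such chain. Given $x$, the algorithm therefore produces $F$ with probability $\Pr(F)\mathbf 1\{x\in T_i\}/h_i(x)$. Averaging over $x$, it produces $F$ with probability $\Pr(F)\Lambda(F)$, and $\Lambda>0$ because $i\in T_i$. Thus $Z_i$ has mean $\E\,m_i=AF_i$ and second moment $\E[m_i^2/\Lambda]$.

Now $1/\Lambda\le n\min_{x\in T_i}h_i(x)$. Proposition \ref{second} with $c_x=h_i(x)$ and Lemma \ref{basic}(ii) yield
$$
\E[m_i^2/\Lambda]\le8n\sigma^3W_i\sum_{x\in N}h_i(x)W_x\le8n^2\sigma^3W_i^2 .
$$
The last assertion follows from Chebyshev's inequality.
\end{proof}

\subsection{The dependence on the synergy ratio}

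We do not know the best exponent of $\sigma$. The next result shows that it is at least $1/6$.

\begin{proposition}\label{oracle}
For every large $k$ there are a structure with $O(k)$ agents and a family of games with $\sigma\le2^{12k}$ for which the following holds. A randomised algorithm that learns the game only by evaluating coalitions, and that meets either error guarantee of Theorem \ref{general} with $\varepsilon=1/4$, needs at least $4^k/2$ evaluations in the worst case.
\end{proposition}

\begin{proof}
Take $a=2^{10}$ sources, one of them called $o$, and a set $U$ of $8k$ further agents, with an arc from every source to every member of $U$. Put $M=8na^k$. In the game $v_0$ a coalition $S$ is worth $|S|$, plus a bonus $M$ if $o\in S$ and $|S\cap U|\ge2k$. For each $k$-subset $Q$ of $U$, the game $v_Q$ extends this bonus to all coalitions containing $Q\cup\{o\}$. These games are superadditive, since the bonus is monotone and requires $o$. They satisfy $\sigma\le1+M\le2^{12k}$ for large $k$.

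If $p$ is the probability that $T_o$ earns the bonus, then $AF_o$, $W_o$ and $\Prod$ all lie in $[Mp,Mp+n]$. For $v_0$ we have $Mp\le M2^{8k}a^{-2k}\le n/2$, while for $v_Q$ we have $Mp\ge8n$. An estimate within the guarantee is thus below $2n$ for $v_0$ and above $5n$ for $v_Q$.

A coalition $S$ distinguishes the two games only if $|S\cap U|<2k$ and $Q\subseteq S$. For uniformly random $Q$ this has probability at most $4^{-k}$. With the same random bits and $q$ evaluations, the runs on $v_0$ and $v_Q$ therefore differ with probability at most $q4^{-k}$. They must differ with probability at least $1/2$.
\end{proof}

\section{Exact computation for symmetric games}

For exact values, what matters is the algebraic form of the profile.

\begin{theorem}\label{exact}
Let $f$ be a profile.
\begin{enumerate}[(i)]
\item If $f$ is eventually polynomial, the AF measure and productivity can be computed in polynomial time.
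\item Otherwise, neither can be computed in polynomial time, unless $\mathrm{FPT}=\#\mathrm W[1]$.
\item In case (ii), let $u(k)$ be the least $u>k$ with $\Delta^{k+1}f(u)\ne0$. If $u(k)$ is polynomially bounded, both problems are \#P-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), write $f(s)=\sum_{r=0}^da_r\binom sr+e(s)$, where the $a_r$ are rational and $e(s)=0$ for $s\ge s_1$. Then
$$
W_i=\sum_{r=0}^da_r\sum_{|S|=r}h_i(S)+\sum_{|S|<s_1}e(|S|)\Pr(T_i=S).
$$
The sums have polynomially many terms, and the recursion in Lemma \ref{basic}(iii) never enlarges a set. Parts (i), (iii) and (iv) of that lemma give the algorithm.

If $f$ is not eventually polynomial, then $u(k)$ exists for every $k$ and can be found by search. Let $G$ be a bipartite graph with sides $L,R$, and let $1\le k\le|L|$. We count its $k$-edge matchings in time polynomial in $|G|+u(k)$, using an oracle for either measure. By Section \ref{tools}, this proves (ii) and (iii).

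For integers $a,c\ge1$ and $b\ge|L|$, build a structure $\Gamma$ as follows. Here a {\em private source} is a new source with a single outgoing arc.
\begin{itemize}
\item A source $o$ is the only predecessor of $c-1$ leaves.
\item Each agent of $L$ has $a$ immediate predecessors: $o$ and $a-1$ private sources.
\item Each agent of $R$ has $b$ immediate predecessors: its neighbours in $G$ and as many private sources as are needed.
\end{itemize}
Let $\Gamma'$ be obtained by adding a new source $o'$ and the arc $(o',o)$. Then
$$
AF_{o'}(\Gamma')=\Prod(\Gamma')-\Prod(\Gamma)=\E\,\Delta f(|T_o|)=:\Psi_c ,
$$
so either oracle evaluates $\Psi_c$.

Put $x=1/a$ and $y=1/b$. The set $S=T_o\cap L$ contains each agent of $L$ independently with probability $x$. Let $X=|T_o\cap R|$, so that $|T_o|=c+|S|+X$. Given $S$, the expectation of $\binom Xt$ is $y^t$ times the number of sets of $t$ edges that have distinct ends in $R$ and all their other ends in $S$. We use Newton's formula
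\begin{equation}\label{newton}
g(z+X)=\sum_{t\ge0}\binom Xt\Delta^tg(z)
\end{equation}
with $g=\Delta f$. It shows that $\Psi_c$ is a polynomial in $x,y$, of degree at most $|L|$ in $x$ and at most $|R|$ in $y$. We find its coefficients by interpolation from $1\le a\le|L|+1$ and $|L|\le b\le|L|+|R|$.

Let $M_j$ count the sets of $k$ edges with distinct ends in $R$ and exactly $j$ different ends in $L$. Thus $M_k$ is the number of matchings. Given that $S$ contains $j$ specified agents, $|S|-j$ is a binomial variable $X_j$ with parameters $|L|-j$ and $x$. By a second use of \eqref{newton}, the coefficient of $y^k$ in $\Psi_c$ is
$$
\sum_{j=1}^kM_jx^j\,\E\,\Delta^{k+1}f(c+j+X_j)=\sum_{j=1}^kM_j\sum_{t\ge0}\binom{|L|-j}{t}x^{j+t}\Delta^{k+1+t}f(c+j).
$$
For $1\le r\le k$, the coefficient of $x^ry^k$ is therefore
$$
M_r\,\Delta^{k+1}f(c+r)+\sum_{j<r}M_j\binom{|L|-j}{r-j}\Delta^{k+1+r-j}f(c+j).
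$$
With $c=u(k)-r\ge1$, the factor multiplying $M_r$ is non-zero. We can thus determine $M_1,M_2,\dots,M_k$ in turn.
\end{proof}

\begin{example}\label{ex:exact}
The profile $s^2$ and the attachment profile $\max\{s-1,0\}$ are easy. The convex profile $\lfloor s^2/4\rfloor=s^2/4-(1-(-1)^s)/8$ has $|\Delta^{k+1}f(s)|=2^{k-2}$ for all $k\ge2$ and all $s$. Rounding a quadratic is therefore enough to make both measures \#P-hard.
\end{example}

\section{The effect of returns to team size on estimation}

We first determine the reach of uniform sampling for the AF measure.

\begin{proposition}\label{uniform}
Let $f$ be a convex profile. Uniform sampling, with some polynomial sample size, is an FPRAS for the AF measure if and only if $f$ is bounded by a polynomial.
\end{proposition}

\begin{proof}
We have $0\le m_i\le f(n)$, and $AF_i$ is zero or at least $n^{-s_0-1}$ by Lemma \ref{basic}(v). Sufficiency follows from Chebyshev's inequality.

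Conversely, let $f$ have no polynomial bound, and suppose that at most $n^{r-1}$ samples are used for $\varepsilon=1/2$. Take a path $y_0\to\dots\to y_r$, add $s-1$ sources with arcs to all of $y_1,\dots,y_r$, and attach $s$ leaves to $y_r$. Then $n=2s+r$, and the path lies in $F$ with probability $s^{-r}$. Hence $AF_{y_0}\ge s^{-r}f(s)/n$, which exceeds $2f(r)$ for infinitely many $s$. With probability $1-O(1/s)$ no sample contains the whole path, and then the estimate is at most $f(r)$.
\end{proof}

Chain sampling covers the following larger class.

\begin{definition}
A profile is {\em moderate} if there is a constant $C$ such that $f(2s)\le s^Cf(s)$ for all large $s$.
\end{definition}

Moderate profiles grow at most as $s^{O(\log s)}$, and Example \ref{ex:growth} below attains this rate.

\begin{theorem}\label{approx}
Let $f$ be a profile.
\begin{enumerate}[(i)]
\item If $f$ is moderate, uniform sampling is an FPRAS for productivity. If $f$ is also convex, chain sampling is an FPRAS for the AF measure.
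\item Suppose that $f$ is not moderate and $\log f(s)=o(s^2)$. Under almost-everywhere Gap-ETH there is no FPRAS for productivity, nor, if $f$ is convex, for the AF measure. Ordinary Gap-ETH suffices when
\begin{equation}\label{regular}
\log f(s)=O(s)\qquad\text{and}\qquad\frac{\log f(2s)-\log f(s)}{\log s}\to\infty .
\end{equation}
\item If there is $c>0$ with $f(s+1)\ge2^{cs}f(s)$ for all large $s$, both measures have a deterministic fully polynomial approximation scheme.
\end{enumerate}
\end{theorem}

Part (ii) needs two lemmas. The first encodes a vertex cover problem in a structure. The second finds a team size at which the encoding works, even if $f$ is very irregular. Take $D,\eta$ from \eqref{gap} and put $\lambda=\eta/(2D)$. A pair of integers $(t,a)$ is {\em admissible for} $\mu$ if $a\ge2$, $t\ge3D\mu/\lambda$, $2at\le2^\mu$, and
\begin{align}
f(t+3D\mu)&\le a^{\eta\mu}\,2^{-4D\mu}f(t),\label{above}\\
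f((1-\lambda)t)&\le a^{-5D\mu}f(t).\label{below}
\end{align}
In words, the profile rises steeply before $t$ and not too steeply just after it.

\begin{lemma}\label{reduction}
Let $\mu$ be large, let $(t,a)$ be admissible for $\mu$, and let $(G,k)$ be as in \eqref{gap}, with $|E|>2\eta\mu$. In time polynomial in $at$ one can construct a structure with $n\le2at$ agents, an agent $o$ and a number $\Theta>0$ such that $W_o\ge n\Theta$ if $\tau(G)\le k$, and $\Prod\le2^{1-\mu}\Theta$ if $\tau(G)>k+2\eta\mu$.
\end{lemma}

\begin{proof}
Let $o$ be a source and put $w=\lceil t/|E|\rceil$. Each vertex of $G$ is an agent whose immediate predecessors are $o$ and $a-1$ private sources. Each edge of $G$ is an agent whose immediate predecessors are its two ends. It is in turn the only immediate predecessor of $w-1$ leaves, with which it forms a {\em block}. Then
$$
n=1+a|V|+w|E|\le2at\le2^\mu,\qquad|T_o|\le1+|V|+w|E|\le t+3D\mu .
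$$
The team of a private source has at most $2+Dw\le2+D+Dt/(2\eta\mu)$ members, which is at most $(1-\lambda)t$ for large $\mu$. Put $\Theta=a^{-k}2^{-D\mu}f(t)/n$.

Suppose that $G$ has a cover with at most $k$ vertices. With probability at least $a^{-k}2^{-D\mu}$, all of them choose $o$ and every edge chooses an end in the cover. Then $|T_o|\ge t$, and so $W_o\ge n\Theta$.

Suppose now that $\tau(G)>k+2\eta\mu$. A set of at most $k+\eta\mu$ vertices leaves more than $\eta\mu$ edges uncovered, since adding one end of each uncovered edge gives a cover. If at most $k+\eta\mu$ vertices choose $o$, then more than $\eta\mu$ blocks lie outside $T_o$. As $w\eta\mu\ge2\lambda t$, in this case
$$
|T_o|\le t+3D\mu-2\lambda t\le(1-\lambda)t .
$$
More than $k+\eta\mu$ vertices choose $o$ with probability at most $2^{D\mu}a^{-k-\eta\mu}$. Using \eqref{above}, \eqref{below} and $k\le D\mu$, we obtain
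\begin{align*}
\Prod&\le nf((1-\lambda)t)+2^{D\mu}a^{-k-\eta\mu}f(t+3D\mu)\\
&\le\bigl(n^22^{-3D\mu}+n2^{-2D\mu}\bigr)\Theta\le2^{1-\mu}\Theta .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{scale}
Suppose that $f$ is not moderate and $\log f(s)=o(s^2)$, and let $0<\beta<1$. For infinitely many $\mu$ there is an admissible pair with $2at\le2^{\beta\mu}$. Under \eqref{regular}, there is one for all large $\mu$.
\end{lemma}

\begin{proof}
Fix a positive integer $p$ such that $q=2^{1/p}$ satisfies $q^2(1-\lambda)\le1$. For large $j$ put
$$
I_j=\log f(q^{j+1})-\log f(q^j),\qquad r_j=1+I_{j+1}/q^j .
$$
We claim that there is a constant $C$ with the following property. If $\mu\ge1$,
\begin{equation}\label{fit}
q^j\ge C\mu\qquad\text{and}\qquad I_j\ge C\mu r_j ,
\end{equation}
then some $a\ge2$ and $t\ge3D\mu/\lambda$ satisfy \eqref{above}, \eqref{below} and $\log(2at)=O(j+r_j)$.

Indeed, once $C$ is large, $[q^{j+1},q^{j+2}]$ contains $\Omega(q^j/\mu)$ non-overlapping intervals $[t,t+3D\mu]$ with integer ends. On one of them $\log f$ increases by at most $C_1\mu r_j$, where $C_1$ depends only on $q$ and $D$. Take this $t$, and take $a=2^{\lceil C_2r_j\rceil}$ with $C_2=(C_1+4D)/\eta$. Then \eqref{above} holds. Since $(1-\lambda)t\le q^j$ and $t\ge q^{j+1}$, we also have $f((1-\lambda)t)\le2^{-I_j}f(t)$. This gives \eqref{below} if $C\ge5D(C_2+1)$. Requiring also $C\ge3D/\lambda$ proves the claim.

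Every interval $[s,2s]$ is covered by $p+1$ consecutive intervals $[q^j,q^{j+1}]$, with $j=p\log s+O(1)$. As $f$ is not moderate, $I_j/j$ is therefore unbounded. Start from an index with $I_j/j$ large, and increase $j$ by one as long as $I_{j+1}>8I_j$. This increases $I_j/j$, and the process stops because $I_j=O(q^{2j})=O(4^j)$. We obtain a sequence of indices along which
$$
I_j/j\to\infty\qquad\text{and}\qquad I_{j+1}\le8I_j .
$$
For these indices let $\mu=\lfloor\min\{I_j,q^j\}/(9C)\rfloor$. Then $C\mu r_j\le C\mu+8C\mu I_j/q^j\le I_j$, so \eqref{fit} holds. Moreover $j=o(\mu)$. Finally, $r_j\le1+8I_j/q^j$ is $o(I_j)$, and it is $o(q^j)$ because $I_j=o(q^{2j})$. Thus $\log(2at)=o(\mu)$, which proves the first assertion.

Under \eqref{regular} we have $r_j=O(1)$. Fix $\theta>0$, and for each $\mu$ put $s=\lceil2^{\theta\mu}\rceil$. Then $(\log f(2s)-\log f(s))/\mu\to\infty$. For all large $\mu$, one of the $p+1$ indices covering $[s,2s]$ therefore satisfies \eqref{fit}, and it has $j=p\theta\mu+O(1)$. A small enough $\theta$ gives $2at\le2^{\beta\mu}$.
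\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
(i) Put $f^+(s)=f(s)+s$, and mark with $+$ the quantities associated with this profile. There are constants $C,C'$ with $f^+(2s)\le C's^Cf^+(s)$ for all $s\ge1$. Since $f^+(s+t)\le f^+(2\max\{s,t\})$, the game $v_{f^+}$ has synergy ratio $n^{O(1)}$. For every forest, $0\le Y\le Y^+$ and $0\le Z_i\le Z_i^+$. By Theorem \ref{general}, the second moments of $Y$ and $Z_i$ are thus at most
$$
n^{O(1)}(\Prod+n)^2\qquad\text{and}\qquad n^{O(1)}(W_i+n)^2 .
$$
If the quantity to be estimated is zero, so is every sample. Otherwise Lemma \ref{basic}(v) bounds these expressions by $n^{O(1)}\Prod^2$ and, for convex $f$, by $n^{O(1)}AF_i^2$. Hence $n^{O(1)}/\varepsilon^2$ samples suffice.

\smallskip
(ii) Suppose that an FPRAS exists, and fix $0<\beta<1$. Consider an instance of \eqref{gap}. If $|E|\le2\eta\mu$, the second case is impossible. Otherwise search all pairs with $2at\le2^{\beta\mu}$ for an admissible one, and answer arbitrarily if there is none. Build the structure of Lemma \ref{reduction} and run the FPRAS with $\varepsilon=1/4$.

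In the first case of \eqref{gap}, $\Prod\ge\Theta$, and $AF_o\ge\Theta$ for convex $f$ by Lemma \ref{basic}(v). In the second case, $AF_o\le\Prod\le2^{1-\mu}\Theta$. For large $\mu$, comparing the estimate with $\Theta/2$ identifies the case with probability at least $3/4$. The running time is $2^{O(\beta\mu)}\mu^{O(1)}$, with constants independent of $\beta$. By Lemma \ref{scale} the procedure is correct for infinitely many $\mu$, and under \eqref{regular} for all large $\mu$. For small $\beta$ this contradicts the corresponding form of Gap-ETH.

\smallskip
(iii) It is enough to approximate $W_i$ and $AF_i$ for each agent $i$. Let $d=|\bar S(i)|$ and $p_s=\Pr(|T_i|\ge s)$. Lemma \ref{basic}(iv) gives $p_d$ exactly.

If $|T_i|=s<d$, some arc $(y,x)$ of $\Gamma$ has $y\in T_i$ and $x\notin T_i$. Changing the choice of $x$ to $y$ enlarges $T_i$. Any forest arises in this way from at most $n^2$ others. Hence $p_s\le2n^2p_{s+1}$, and $p_{d-\ell}\le(2n^2)^\ell p_d$ for $1\le\ell<d$.

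Suppose that $d$ exceeds a suitable constant $d_0$. Each of the last $\min\{\ell,\lfloor d/2\rfloor\}\ge\ell/2$ steps from $d-\ell$ to $d$ multiplies $f$ by at least $2^{cd/2}$. Therefore $f(d-\ell)\le2^{-cd\ell/4}f(d)$. Put $\rho=2n^22^{-cd/4}$. If $\rho\le\varepsilon/2$, then
$$
(1-\rho)p_df(d)\le p_d\bigl(f(d)-f(d-1)\bigr)\le AF_i\le W_i\le p_df(d)\sum_{\ell\ge0}\rho^\ell=\frac{p_df(d)}{1-\rho},
$$
so $p_df(d)$ approximates both quantities with relative error at most $\varepsilon$.

If instead $d\le d_0$ or $\rho>\varepsilon/2$, then $2^d$ is polynomial in $n/\varepsilon$. We compute $W_j$ exactly for all $j\in\bar S(i)$ by summing over the subsets of $\bar S(j)$ with Lemma \ref{basic}(iv), and we obtain $AF_i$ from Lemma \ref{basic}(i).
\end{proof}

\begin{example}\label{ex:growth}
For $e=1,2$, the profile $f_e(s)=\sum_{u=1}^su^{\lfloor\log u\rfloor^e}$ is convex and has no polynomial bound. With $\ell=\lfloor\log s\rfloor$,
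$$
f_1(2s)\le2s(2s)^{\ell+1}\le4s^3f_1(s),\qquad f_2(2s)\ge(2s)^{\ell^2}\ge2^{\ell^2}f_2(s)/s .
$$
For $f_1$, chain sampling is therefore an FPRAS for the AF measure, while uniform sampling is not. The profiles $f_2$ and $2^s-1$ satisfy \eqref{regular}, so under Gap-ETH neither measure has an FPRAS for them. The profile $2^{s^2}-1$ falls under part (iii). In particular, $o(s^2)$ cannot be replaced by $O(s^2)$ in part (ii).
\end{example}

\section{Conclusions}

The cost of estimating leadership and productivity is controlled by the largest gain from a single merger. When this ratio is polynomially bounded, the uniform sampling of Flores et al.\ (2025) estimates productivity with relative error in polynomial time on every structure. Leadership needs more care, because a valuable team may seldom report to the agent being evaluated. Forcing one reporting chain is enough to make the error small relative to the expected worth of that agent's team.

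For symmetric games, exact computation is feasible precisely for eventually polynomial profiles, unless $\mathrm{FPT}=\#\mathrm W[1]$. Among convex profiles with $\log f(s)=o(s^2)$, and under almost-everywhere Gap-ETH, our two estimators are approximation schemes whenever any FPRAS exists.

Three questions remain open. We have not classified approximation for profiles that satisfy neither $\log f(s)=o(s^2)$ nor the condition of Theorem \ref{approx}(iii). Parts (i) and (ii) of that theorem cover the AF measure only for convex profiles. Finally, the optimal exponent of the synergy ratio is only known to lie between $1/6$ and $3$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aizenman, M. and Newman, C.M. (1984). Tree graph inequalities and critical behavior in percolation models. {\em Journal of Statistical Physics} 36.
\item van den Berg, J. and Fiebig, U. (1987). On a combinatorial conjecture concerning disjoint occurrences of events. {\em Annals of Probability} 15.
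\item van den Berg, J. and Kesten, H. (1985). Inequalities with applications to percolation and reliability. {\em Journal of Applied Probability} 22.
\item Castro, J., G\'omez, D. and Tejada, J. (2009). Polynomial calculation of the Shapley value based on sampling. {\em Computers \& Operations Research} 36.
\item Chen, W., Yuan, Y. and Zhang, L. (2010). Scalable influence maximization in social networks under the linear threshold model. {\em Proceedings of ICDM}.
\item Curticapean, R. and Marx, D. (2014). Complexity of counting subgraphs: only the boundedness of the vertex-cover number counts. {\em Proceedings of FOCS}. arXiv:1407.2929.
\item Demange, G. (2004). On group stability in hierarchies and networks. {\em Journal of Political Economy} 112.
\item Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128.
\item Flores, R., Molina, E. and Tejada, J. (2025). Measuring leadership and productivity in an organisational structure. arXiv preprint, August 2025.
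\item Herings, P.J.J., van der Laan, G. and Talman, A.J.J. (2008). The average tree solution for cycle-free graph games. {\em Games and Economic Behavior} 62.
\item Hutchcroft, T. (2021). Power-law bounds for critical long-range percolation below the upper-critical dimension. {\em Probability Theory and Related Fields} 181. arXiv:2008.11197.
\item Karp, R.M., Luby, M. and Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. {\em Journal of Algorithms} 10.
\item Kempe, D., Kleinberg, J. and Tardos, \'E. (2003). Maximizing the spread of influence through a social network. {\em Proceedings of KDD}.
\item Liben-Nowell, D., Sharp, A., Wexler, T. and Woods, K. (2012). Computing Shapley value in supermodular coalitional games. {\em Proceedings of COCOON}.
\item Lyons, R., Pemantle, R. and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. {\em Annals of Probability} 23.
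\item Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. {\em Proceedings of ICALP}. arXiv:1607.02986.
\item Papadimitriou, C.H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. {\em Journal of Computer and System Sciences} 43.
\item Reimer, D. (2000). Proof of the van den Berg--Kesten conjecture. {\em Combinatorics, Probability and Computing} 9.
\item Valiant, L.G. (1979). The complexity of computing the permanent. {\em Theoretical Computer Science} 8.
\end{list}}

\end{document}
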